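# Does Head Localization Survive Shared Keys and Values?

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a few attention heads can improve a language model on a given task. Nguyen, Bair and Kolter (2026) explain this with a softmax model in which gradient descent places a feature that two tasks disagree about in a single head. Each head in their model owns its key and value, whereas all three language models they test share keys and values within groups of heads. We ask *how much of this sharing the mechanism tolerates*, and find a sharp boundary. If only keys or only values are shared, single-head localization persists. If both are shared among $g\ge2$ heads, it fails almost surely: each feature goes to one group, every head of that group keeps a non-vanishing share, and the shares are no more concentrated than a Dirichlet$(\frac12,\dots,\frac12)$ vector. For large $g$ and $m=o(g)$, the best ablation of $m$ heads then recovers only a fraction $(4+o(1))\frac mg\log\frac gm$ of the available gain. For linear attention we prove a bound of the same order on head importance, for any depth, data and initialization scale.

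## 1 Introduction

Attention heads are the usual unit of intervention in Transformers. Many can be pruned at little cost (Michel et al., 2019), while a few are critical for particular capabilities (Bair et al., 2026). Nguyen, Bair and Kolter (2026), henceforth NBK, study small sets of heads whose removal *helps* a task, a phenomenon they call Capability Enhancement Localization (CEL).

NBK also prove that training can produce such heads. In their three-head model, gradient descent (GD) from initialization scale $\alpha$ gives each feature to one head and leaves $O(\alpha^4)$ in the others. With probability at least $4/9$ as $\alpha\to0$, deleting one head removes essentially all the error on one task.

This rests on a race between heads that share no parameters. Many current models instead use grouped-query attention (GQA), where $g$ query heads read the same keys and values (Shazeer, 2019; Ainslie et al., 2023). The Llama-3.2, SmolLM3 and Qwen2.5 models tested by NBK have $g=3$, $4$ and $8$, and the ablated units are query heads. We therefore ask: *can the localization theorem be extended to heads that share keys and values, and if not, how many heads must an ablation remove?*

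**Contribution.**

1. In Theorem 1, we keep the tasks, exact softmax and fixed-step GD of NBK and change only the sharing. Their localization extends to shared keys and to shared values, but not to both. In the last case we bound the allocation within a group from both sides.
2. In Theorem 2, we derive a lower bound on ablation size that holds for every search procedure and checkpoint. The full gain requires all $g$ heads of a group, and a fixed fraction of it requires $\Omega(g)$ heads. For $m=o(g)$ we find the exact leading constant.
3. In Theorem 3, we show that the obstruction extends beyond the simplified model. It holds for a dense linear-attention group inside any differentiable network trained by SGD.

## 2 Related Work

**Head specialization.** Specialization of softmax heads during training has been analyzed for in-context regression (Chen et al., 2024), single-location models (Sagitova et al., 2026) and sparse attention patterns (Yüksel et al., 2026). The closest work is NBK. We borrow their model and their strategy of following an auxiliary flow until it escapes and then bounding the remaining training clock. Empirically, Bair et al. (2026) note that several task-specific heads sometimes lie in one GQA group. To our knowledge, no earlier theorem describes how training divides a feature within such a group.

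**Competition between pathways.** Depth is known to promote winner-take-all dynamics in linear models (Gissin et al., 2020; Shi et al., 2022). Zhang, Saxe and Latham (2025) contrast units of degree two in their parameters, which grow together near the origin, with units of degree three, which separate. This is the intuition for our boundary, since GQA leaves each head two private factors. Such leading-order arguments do not control the phase in which the softmax is nonlinear. We do so using balance identities (Saxe et al., 2014) and the classical fact that order-preserving subhomogeneous maps do not expand Thompson's metric (Lemmens and Nussbaum, 2012).

**Symmetry.** Rotation invariance of a learning algorithm is a known source of lower bounds (Ng, 2004) and underlies the discussion of privileged bases by Elhage et al. (2023). Nguyen and Montúfar (2026) describe symmetries of softmax GQA that act within the head dimension. We use a different symmetry, which mixes the heads of a linear-attention group.

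## 3 The Limits of Localization under Sharing

### 3.1 Tasks, Grouped Attention, and Training

**Tasks.** We follow NBK. Let $X_0,X_1,X_2$ be independent uniform signs, fix $a,b,c>0$, and put $t=a/2$. Task $A$ has input $(X_0,X_1,0)$ and label $bX_1$. Task $B$ has input $(X_0,0,X_2)$ and label $aX_0+cX_2$. The tasks conflict on feature $0$.

**Architecture.** Coordinate $j$ of an input $x$ gives a query $\sqrt3x_je_j$, which attends to the memory tokens $\pm e_j$ by scaled dot-product attention. Each head has diagonal query, key, value and output matrices. The prediction sums all coordinates of all head outputs. The two logits of head $h$ are $\pm x_jq_{hj}k_{hj}$, so the prediction is exactly $w^\top x$ (NBK, Proposition 1), where

$$w_j=\sum_hc_{hj},\qquad c_{hj}=o_{hj}v_{hj}\tanh(q_{hj}k_{hj}).$$

**Sharing.** There are $H=Jg$ heads, in $J$ groups of size $g$. The heads of a group use one key matrix (*K-sharing*), one value matrix (*V-sharing*), or both (*KV-sharing*). KV-sharing is GQA, and its case $J=1$ is multi-query attention. NBK treat $g=1$, $J=3$.

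**Training.** The task risks are $R_A=w_0^2+(w_1-b)^2$ and $R_B=(w_0-a)^2+(w_2-c)^2$. The objective is

$$\mathcal L=\tfrac14(R_A+R_B)=\tfrac12\sum_jp_j(w_j-\beta_j)^2+\tfrac{a^2}8,\qquad \beta=(t,b,c),\quad p=(1,\tfrac12,\tfrac12).$$

The vector $\theta$ of distinct parameters starts at $\alpha G$, with $G$ standard Gaussian, and follows GD with a fixed step size

$$0<\eta\le10^{-8}\Lambda^{-6},\qquad \Lambda=12\sqrt{1+\max_j\beta_j}.$$

This range does not depend on $J$, $g$ or $\alpha$. Constants in $O_G(\cdot)$ may depend on everything except $\alpha$ and the iteration $n$.

### 3.2 Gradient Descent Selects a Group but Not a Head

Let $\mathrm{Dir}_g$ be the Dirichlet$(\frac12,\dots,\frac12)$ law, which is the law of the squared coordinates of a uniform unit vector in $\mathbb R^g$. Write $F_m(D)$ for the sum of the $m$ largest entries of a vector $D$.

**Theorem 1 (The boundary of head localization).** *For almost every $G$, the following hold for each feature $j$.*

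1. ***Convergence:*** *Under each sharing pattern and for all small $\alpha$, the parameters converge, $w_j^n<\beta_j$ for all $n$, and $w_j^\infty=\beta_j$.*

2. ***One shared projection:*** *Under K-sharing or V-sharing, there is a uniformly distributed head $h_j$ such that $\sup_n|c_{hj}^n|=O_G(\alpha^3)$ for all $h\ne h_j$.*

3. ***Both projections shared:*** *Under KV-sharing, there are a uniformly distributed group $\mathcal A_j$ and an independent vector $D_j\sim\mathrm{Dir}_g$, indexed by its heads, as follows. Heads outside $\mathcal A_j$ have $\sup_n|c_{hj}^n|=O_G(\alpha^4)$. For $1\le m\le g$,*
$$\limsup_{\alpha\to0}\ \sup_n\ \max_{|S|\le m}\ \sum_{h\in S}c_{hj}^n\le\beta_jF_m(D_j),\tag{1}$$
*and for every $h\in\mathcal A_j$,*
$$\liminf_{\alpha\to0}c_{hj}^\infty\ge\frac{\beta_jD_{hj}}{1+43\beta_jD_{hj}}>0.\tag{2}$$

4. ***Saturation equalizes the heads:*** *Under KV-sharing, with any admissible step sizes,*
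$$\lim_{\beta_j\to\infty}\ \limsup_{\alpha\to0}\ \max_{h\in\mathcal A_j}\left|\frac{c_{hj}^\infty}{\beta_j}-\frac1g\right|=0.$$

*The objects $h_j$ and $(\mathcal A_j,D_j)$ are functions of $G$ alone and are independent across features.*

*Proof sketch.* Near the origin a KV-group computes $kv\langle o,q\rangle$. Groups still race, but the vectors $o\pm q$ keep their initial directions, which produces $D_j$. Later, each GD step applies the same map to every pair $(q_h,o_h)$ in the winning group. This map preserves order and, because $\tanh$ is concave on $[0,\infty)$, is subhomogeneous. It therefore cannot widen the ratio between two heads. Appendix A gives the full proof.

By (2), the final shares $c^\infty_{hj}/\beta_j$ lie within $\ell_1$-distance $86\beta_jF_1(D_j)+o(1)$ of $D_j$. They therefore approach the Dirichlet vector for weak features or large groups. By part 4, they approach equality for strong features.

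### 3.3 Sparse Ablation Recovers Only Part of the Gain

For a set $S$ of heads let $c_{Sj}=\sum_{h\in S}c_{hj}$, and define the gain on task $A$ by

$$\operatorname{Gain}^n(S)=R_A(w^n)-R_A(w^n-c_S^n).$$

At convergence $R_A=t^2$, so $t^2$ is the largest possible gain there. We study

$$\overline\Gamma_m=\limsup_{\alpha\to0}\sup_n\max_{|S|\le m}\operatorname{Gain}^n(S),\qquad \underline\Gamma_m=\liminf_{\alpha\to0}\max_{|S|\le m}\operatorname{Gain}^\infty(S).$$

**Theorem 2 (Lower bound on ablation size).**

1. ***One shared projection:*** *With probability at least $1-1/H$, a single head has $\operatorname{Gain}^\infty=t^2+O_G(\alpha^3)$.*

2. ***Both projections shared:*** *With probability at least $1-1/J$, a whole group has $\operatorname{Gain}^\infty=t^2+O_G(\alpha^4)$. However, for $1\le m<g$, almost surely*
$$\overline\Gamma_m\le t^2\left[1-(1-F_m(D_0))^2\right]<t^2,$$
*and*
$$\mathbb E\,\overline\Gamma_m\le8t^2\,\frac mg\log\frac{\sqrt2\,g}m.$$

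3. ***Sharpness:*** *Under KV-sharing, fix $a,b,c,\eta$ and let $g\to\infty$ with $1\le m=o(g)$ and $J$ arbitrary. Then both $\overline\Gamma_m$ and $\underline\Gamma_m$ equal*
$$(4+o_{\mathbb P}(1))\,t^2\,\frac mg\log\frac gm.$$

The proof is in Appendix B.

**Interpretation of Theorem 2.** All three sharing patterns learn the same predictor, with the same task conflict. They differ in how many heads must be removed to undo that conflict. With one shared projection, a single head can suffice however large the group. With both shared, any fixed budget recovers a fraction of order $(\log g)/g$, even with exhaustive search over subsets and checkpoints.

### 3.4 Linear Attention Spreads Importance in Any Network

Consider a group of $g\ge2$ linear-attention heads with dense matrices. On a token matrix $X$, head $h$ outputs

$$A_h=O_hVX\,\big[\mathrm{Mask}\odot\big((KX)^\top Q_hX\big)\big].$$

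The sum $\sum_hA_h$ is used in one layer of an arbitrary differentiable network. Let $\phi$ collect all parameters other than the $Q_h$ and $O_h$. We use only that $A_h$ is bilinear in $(O_h,Q_h)$, so rotary embeddings are also allowed.

Initialize the $Q_h$ as i.i.d. centered Gaussian matrices of any scale, and likewise the $O_h$, with the two families and $\phi$ independent. Train for any fixed number of SGD steps on any data and differentiable loss, with minibatches independent of the initialization. Any step-size schedule, momentum and common weight decay are allowed.

Define the *importance* of head $h$ as $I_h=\|A_h\|$, for any seminorm induced by a positive semidefinite bilinear form. The seminorm may depend on $\phi$ and on the function $\sum_hA_h$. Examples are the root-mean-square output of the head on a task, and the absolute first-order effect of its ablation on that task's loss.

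**Theorem 3 (No dominant head in a linear-attention group).** *There is a universal constant $C$ such that, for $1\le m\le g$ and $\varepsilon>0$, and with $0/0=0$,*

$$\mathbb E\,\frac{\max_{|S|=m}\sum_{h\in S}I_h}{\sum_hI_h}\le C\,\frac mg\log\frac{eg}m,\qquad \Pr\Big(\min_hI_h<\varepsilon\max_hI_h\Big)\le2g^{3/2}\sqrt\varepsilon.$$

The proof is in Appendix C. The first bound has the order found in Theorem 2. The second rules out, for every fixed $g\ge2$, an importance ratio that diverges in probability as the initialization shrinks.

## 4 Discussion and Limitations

**Theoretical scope.** Theorems 1 and 2 retain the fixed encoding and diagonal weights of NBK, and take $\alpha\to0$ before $g\to\infty$. Theorem 3 drops these restrictions but concerns linear attention. We do not claim that softmax heads in a group cannot specialize on other data. None of the results covers Adam.

**Empirical scope.** We ran no experiments. Our bounds do not contradict the gains measured by NBK, whose budget of three heads is a large part of a group of size at most eight. They show that the single-head explanation does not carry over to the sharing pattern of those models. They also offer a mechanism for the within-group clustering seen by Bair et al. (2026).

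## 5 Conclusion and Future Work

Single-head localization in the NBK model survives the sharing of keys or of values, and fails when both are shared. Training then localizes a feature to a key-value group, and recovering a fixed fraction of the gain takes a number of heads proportional to the group size. This suggests screening whole groups when searching for beneficial ablations. It remains open which data distributions let the softmax single out one head of a group.

## Appendix A. Supporting Results and Proof of Theorem 1

The objective separates over features, so we fix $j$ and drop it from the notation. GD reads

$$\theta^{n+1}=\theta^n+s_n\nabla w(\theta^n),\qquad s_n=\eta pr_n,\qquad r_n=\beta-w^n.$$

Three *sign changes* preserve every $c_h$ and commute with GD:

- negating a key and all queries that use it;
- negating a value and all outputs that use it;
- negating one pair $(q_h,o_h)$.

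Near the origin, $w$ is approximated by $P=\sum_ho_hv_hq_hk_h$, with shared parameters identified. We first analyze the auxiliary flow $\dot u=\nabla P(u)$, $u(0)=G$, whose time we denote by $\tau$.

**Lemma 1 (Escape).** *Almost surely, the auxiliary flow has a finite maximal time $T$, and there are a set $\mathcal A$ of heads with common $k,v$ and a positive unit vector $(\omega_h)_{h\in\mathcal A}$ with the following properties.*

1. *Coordinates used by no head of $\mathcal A$ stay bounded on $[0,T)$.*
2. *After sign changes, $(k,v,q_h,o_h)/\rho(\tau)\to(1,1,\omega_h,\omega_h)$ as $\tau\to T$ for all $h\in\mathcal A$, where $\rho(\tau)\to\infty$.*
3. *Under K- or V-sharing, $\mathcal A$ is one uniformly distributed head. Under KV-sharing, $\mathcal A$ is a uniformly distributed group, and $D=(\omega_h^2)\sim\mathrm{Dir}_g$ independently.*

*Proof.* Groups evolve independently, so we begin with a single group.

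**Step 1: KV-sharing.** Put $y_\pm=(o\pm q)/2\in\mathbb R^g$ and $z_\pm=(v\pm k)/2$. Let

$$X=\langle o,q\rangle=\|y_+\|^2-\|y_-\|^2,\qquad Y=kv=z_+^2-z_-^2.$$

The flow is $\dot y_\pm=\pm Yy_\pm$ and $\dot z_\pm=\pm Xz_\pm$. Hence the directions of $y_\pm$ are constant, as are the almost surely positive numbers $A_1=2\|y_+\|\|y_-\|$ and $A_2=2|z_+z_-|$. Moreover,

$$\dot X=2Y\sqrt{X^2+A_1^2},\qquad\dot Y=2X\sqrt{Y^2+A_2^2}.$$

It follows that

$$E=\Big(\sqrt{X^2+A_1^2}-A_1\Big)-\Big(\sqrt{Y^2+A_2^2}-A_2\Big)=(\|y_+\|-\|y_-\|)^2-(|z_+|-|z_-|)^2$$

is conserved. It is almost surely nonzero.

If $E>0$, then $X$ has a constant sign $\sigma$ and is bounded away from zero, so $\sigma\dot Y$ is bounded below by a positive constant. While $\sigma Y\le0$, the quantity $|Y|$ decreases, and conservation of $E$ keeps the solution bounded. Thus $\sigma Y$ becomes positive. If $E<0$, the same argument applies with $X$ and $Y$ exchanged.

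From then on $\sigma X$ and $\sigma Y$ increase, and $\frac d{d\tau}(XY)\ge4(XY)^{3/2}$. The flow therefore blows up in finite time. Conservation of $E$ gives $|X|,|Y|\to\infty$ and $X/Y\to1$. Consequently $y_{-\sigma}\to0$, $z_{-\sigma}\to0$ and $\|y_\sigma\|/|z_\sigma|\to1$. Every product $o_hvq_hk$ is eventually positive. This gives property 2, with $\rho=\|y_\sigma\|$ and $\omega_h=|y_{\sigma,h}(0)|/\|y_\sigma(0)\|$.

The sign $\sigma$ and the blow-up time depend only on the initial values of $\|y_\pm\|$ and $|z_\pm|$. These are independent of the directions of the Gaussian vectors $y_\pm(0)$. Hence $D\sim\mathrm{Dir}_g$, independently of the blow-up time.

**Step 2: One shared projection.** Let $z$ be the shared coordinate and $y_h\in\mathbb R^3$ the private coordinates of head $h$. Let $\pi(y)$ be the product of the entries of $y$. Then $\dot y_h=z\nabla\pi(y_h)$ and $\dot z=\sum_h\pi(y_h)$. Thus $y_h=Y_h(\zeta)$, where $\dot\zeta=z$, $\zeta(0)=0$ and $Y_h'=\nabla\pi(Y_h)$.

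Differences of squared coordinates of $Y_h$ are constant and almost surely nonzero. Its coordinate $\xi_h$ of least magnitude therefore satisfies

$$\xi_h'=\pm\sqrt{(\xi_h^2+d_1)(\xi_h^2+d_2)},$$

with a fixed sign and constants $d_1,d_2>0$. So $Y_h$ exists on a bounded interval, across which $\pi(Y_h)$ increases strictly from $-\infty$ to $\infty$.

Multiplying $y_h(0)$ by $\lambda>0$ divides the endpoints of this interval by $\lambda$. The radius of a Gaussian vector has a density and is independent of its direction, so the endpoints have no atoms. Each endpoint of the intersection $I$ of the $g$ intervals therefore belongs to exactly one head.

On $I$, the function $\Psi=\sum_h\xi_h^2$ has derivative $2\sum_h\pi(Y_h)$. It is strictly convex and diverges at both ends. We have $\ddot\zeta=\Psi'(\zeta)/2$ and $z^2=\Psi(\zeta)+E$, where now $E=z(0)^2-\Psi(0)$. Almost surely $E+\min\Psi\ne0$.

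- If $E+\min\Psi>0$, then $\dot\zeta$ has constant sign and is bounded away from zero.
- If $E+\min\Psi<0$, then $\zeta$ stays a positive distance from the minimizer of $\Psi$. So $\ddot\zeta$ has constant sign and is bounded away from zero.

Since $I$ is bounded, the maximal time is finite in both cases. Also $\zeta$ is eventually monotone, and it must tend to an endpoint, since otherwise the solution would stay bounded. Exactly one triple $y_h$ diverges there, with $z^2/\xi_h^2\to1$. Both $z$ and $\pi(y_h)$ are eventually positive if this is the right endpoint, and both are eventually negative if it is the left. This gives property 2 for that head, with $\omega_h=1$. The other triples stay bounded.

**Step 3: The race between groups.** Multiplying a group's initialization by $\lambda$ divides its blow-up time by $\lambda^2$. These times are therefore i.i.d. and atomless. One group blows up first, and the others are bounded until then. Uniformity follows from exchangeability. ∎

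Call the heads of $\mathcal A$ and their coordinates *active*, and all others *passive*. From now on, $q$ and $o$ are the vectors indexed by $\mathcal A$, and

$$x_h=kq_h,\qquad \bar c=\sum_{h\in\mathcal A}c_h.$$

Choose $M\ge1$ so that the passive coordinates of the auxiliary flow are bounded by $M-1$.

**Lemma 2 (Entry).** *Fix $0<\delta\le1/8$ and $L>0$. For all small $\alpha$ there is an index $n_0$ with $\max_{n\le n_0}\|\theta^n\|=O_G(\alpha)$ at which the passive coordinates have magnitude at most $M\alpha$, $v\ge L\alpha$, and, for some $\rho>0$,*

$$\frac k\rho,\ \frac v\rho,\ \frac{q_h}{\rho\omega_h},\ \frac{o_h}{\rho\omega_h}\in[e^{-\delta},e^\delta]\qquad(h\in\mathcal A).\tag{3}$$

*Proof.* By Lemma 1, choose $\tau_0<T$ at which the auxiliary flow has $v>L$ and satisfies (3) strictly. Put $u^n=\theta^n/\alpha$ and $\epsilon=\alpha^2\eta p\beta$. On compact sets, $\alpha^{-3}\nabla w(\alpha u)=\nabla P(u)+O(\alpha^4)$ and $w(\alpha u)=O(\alpha^4)$. Hence

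$$u^{n+1}=u^n+\epsilon\big(\nabla P(u^n)+O(\alpha^4)\big).$$

Let $n_0=\lfloor\tau_0/\epsilon\rfloor$ and $e_n=\|u^n-u(n\epsilon)\|$. While $e_n\le1$ and $n<n_0$, we have $e_{n+1}\le(1+C\epsilon)e_n+C\epsilon(\epsilon+\alpha^4)$, with $C$ independent of $\alpha$. Induction gives $\max_{n\le n_0}e_n=O_G(\alpha^2)$, which proves the claim. ∎

After $n_0$, we write the increments of the active coordinates as

$$\begin{aligned}\Delta o_h&=sv\tanh x_h,&\Delta v&=\mu s\sum_{h\in\mathcal A}o_h\tanh x_h,\\ \Delta q_h&=svko_h\operatorname{sech}^2x_h,\qquad&\Delta k&=\nu sv\sum_{h\in\mathcal A}o_hq_h\operatorname{sech}^2x_h.\end{aligned}\tag{4}$$

The factors $\mu,\nu$ account for passive heads that use $v$ or $k$. They equal $1$ under KV-sharing. Call a step *regular* if $s>0$, $\mu,\nu\in[\frac12,2]$, and no active coordinate more than doubles. Regular steps increase all active coordinates.

Let $\vartheta(x)=2x/\sinh2x$. This function decreases from $1$ on $(0,\infty)$, and $\vartheta(1)>\frac12$. The next lemma shows that the active coordinates stay balanced, with constants independent of $g$.

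**Lemma 3 (Balance).** *After any number of regular steps from $n_0$,*

$$\tfrac12\vartheta(x_h)o_h^2\le q_h^2\le2o_h^2,\qquad \tfrac12\le\frac v{\|o\|}\le2,\qquad\tfrac12\le\frac k{\|q\|}\le2.\tag{5}$$

*In particular $\|o\|\le2v$, $\|q\|\le4v$ and $k\le8v$. Moreover,*

$$\bar c\ge2^{-7}\min(v^4,v^2).\tag{6}$$

*Proof.* From (4),

$$o_h\Delta o_h=sc_h,\qquad q_h\Delta q_h=s\vartheta(x_h)c_h,\qquad v\Delta v=\mu\sum_ho_h\Delta o_h,\qquad k\Delta k=\nu\sum_hq_h\Delta q_h.$$

In a regular step, each active coordinate $y$ satisfies $2y\Delta y\le\Delta(y^2)\le3y\Delta y$. Therefore

$$\tfrac23\vartheta(x_h)\le\frac{\Delta(q_h^2)}{\Delta(o_h^2)}\le\tfrac32,\qquad\frac{\Delta(v^2)}{\Delta\|o\|^2},\ \frac{\Delta(k^2)}{\Delta\|q\|^2}\in[\tfrac13,3].$$

By (3), the three ratios $q_h^2/o_h^2$, $v^2/\|o\|^2$ and $k^2/\|q\|^2$ start in $[\frac12,2]$. Summing the increments and using that $x_h$ increases gives (5).

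If $x_h\le1$, then $q_h\ge o_h/2$ and $\tanh x_h\ge x_h/2$, so $o_h\tanh x_h\ge ko_h^2/4$. If $x_h>1$, then $o_h\tanh x_h\ge o_h/2\ge o_h^2/(4v)$. Hence $\bar c\ge v^3\min(k,1/v)/16$.

If all $x_h\le1$, then $k\ge\|q\|/2\ge\|o\|/4\ge v/8$. Otherwise $1<k\|q\|\le2k^2$. In both cases $k\ge\min(v,1)/8$, and (6) follows. ∎

Set $\kappa=2^{-7}\Lambda^{-2}$ and $\kappa'=\kappa\vartheta(32\Lambda^2)/8$. In Lemma 2, choose $L$ such that $L\ge128gM/\kappa$ and $\kappa'L^3\ge2g(2M)^3$.

**Lemma 4 (Control of the whole trajectory).** *For small $\alpha$ and all $n\ge n_0$, step $n$ is regular, $r_n>0$, $v\le\Lambda$, and all passive coordinates have magnitude at most $2M\alpha$. Moreover $s_n\le10^{-8}\Lambda^{-4}$ and $\sum_ns_n<\infty$.*

*Proof.* Suppose the bounds on $r$, $v$ and the passive coordinates hold through time $n$, and all steps from $n_0$ to $n-1$ are regular. This is true at $n=n_0$. We use two facts repeatedly. A passive head has at most one active coordinate. Each partial derivative of $c_h$ is bounded by the product of the magnitudes of the other three coordinates of head $h$.

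**Step 1: Step $n$ is regular.** Passive heads contribute $O_G(\alpha^3)$ to $w$. So $r_n\le\beta+1$ and $0<s_n\le10^{-8}\Lambda^{-4}$. By (6), $\bar c\ge\kappa v^4$, and by (5), $x_h\le32\Lambda^2$.

The active heads contribute $\bar c/v$ to $\partial_vw$ and $\sum_hc_h\vartheta(x_h)/k$ to $\partial_kw$. Both are at least $\kappa'v^3\ge\kappa'L^3\alpha^3$. Passive heads contribute at most $g(2M\alpha)^3$ in magnitude to each. Hence $\mu,\nu\in[\frac12,\frac32]$.

We have $o_h/q_h\le\max(2,ko_h)$, by considering $x_h\le1$ and $x_h>1$ separately. The relative increments of $o_h,q_h,v,k$ are therefore at most

$$2svk,\qquad svk\max(2,ko_h),\qquad 2sk\|o\|\|q\|/v,\qquad 2sv\|o\|\|q\|/k.$$

Each is at most $128s\Lambda^4\le1$. So the step is regular, and Lemma 3 applies at time $n+1$.

**Step 2: Passive coordinates stay small.** In each step so far, $\kappa sv^3/2\le\Delta v\le v$. Thus $1/v$ decreases by at least $\kappa sv/4$, and

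$$\sum_{i=n_0}^ns_iv_i\le\frac4{\kappa L\alpha}.\tag{7}$$

In step $i$, a passive coordinate moves by at most $s_i\,g\,(2M\alpha)^2\,8v_i$. Its total movement is at most $128gM^2\alpha/(\kappa L)\le M\alpha$.

**Step 3: The residual stays positive.** Consider the gradient of $w$ with respect to all queries, all outputs, all keys, or all values. Each of these four blocks has norm at most $\|\theta\|^3$. For queries and outputs this follows entrywise. For keys and values, even the $\ell_1$-norm is at most $\|\theta\|\sum_h|o_hq_h|$. Hence $\|\nabla w(\theta)\|\le2\|\theta\|^3$ everywhere.

For small $\alpha$, Lemma 3 gives $\|\theta^n\|\le10\Lambda$, and the update segment lies in the ball of radius $20\Lambda$. So

$$|w^{n+1}-w^n|\le\eta r_n\cdot2(10\Lambda)^3\cdot2(20\Lambda)^3\le r_n/2,$$

and $r_{n+1}>0$.

**Step 4: Closing the induction.** At time $n+1$, regularity gives $k,v\le16\Lambda$, so passive heads still contribute $O_G(\alpha^3)$. Thus $\bar c\le\beta+1$, and (6) forces $v\le\Lambda$. No smallness condition on $\alpha$ depends on $n$, so the induction is complete. Finally, (7) and $v\ge L\alpha$ give $\sum_ns_n<\infty$. ∎

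The next lemma is the main step. It shows that the nonlinear phase cannot concentrate the feature.

**Lemma 5 (The softmax does not widen ratios).** *Under KV-sharing, let $\lambda_{hi}=e^{2\delta}\max(1,\omega_h/\omega_i)$. For all $n\ge n_0$ and $h,i\in\mathcal A$,*

$$q_h\le\lambda_{hi}q_i,\qquad o_h\le\lambda_{hi}o_i,\qquad c_h\le\lambda_{hi}^2c_i.$$

*Consequently, $\sum_{h\in S}c_h\le e^{8\delta}F_m(D)\,\bar c$ whenever $S\subseteq\mathcal A$ and $|S|\le m$.*

*Proof.* A GD step sends each pair $z_h=(q_h,o_h)$ to $\Phi(z_h)$, where, for scalars $q,o$,

$$\Phi(q,o)=\big(q+svko\operatorname{sech}^2(kq),\ \ o+sv\tanh(kq)\big).$$

On the strip $q>0$, $0<o\le2\Lambda$, all four partial derivatives of $\Phi$ are nonnegative. The only one needing a check is

$$\partial_q\Phi_1=1-2svk^2o\operatorname{sech}^2(kq)\tanh(kq)\ge1-256s\Lambda^4>0.$$

So $\Phi$ preserves the coordinatewise order on the strip. For $\lambda\ge1$ we also have $\Phi(z/\lambda)\ge\Phi(z)/\lambda$, because $\tanh$ is concave and $\operatorname{sech}^2$ is decreasing on $[0,\infty)$. Therefore $z_h\le\lambda z_i$ implies

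$$\Phi(z_h)\le\lambda\Phi(z_h/\lambda)\le\lambda\Phi(z_i).$$

By (3), $z_h\le\lambda_{hi}z_i$ at $n_0$, and so at all later times. Concavity of $\tanh$ then gives $c_h\le\lambda_{hi}^2c_i$.

Order the heads so that $D_1\ge\dots\ge D_g$. Put $F=F_m(D)$ and $\Pi=\sum_{h\le m}c_h/\bar c$. Since $c_i\le e^{4\delta}c_h$ for $h\le i$, every $S$ with $|S|\le m$ has $\sum_{h\in S}c_h\le e^{4\delta}\Pi\bar c$. For $h\le m<i$ we have $c_hD_i\le e^{4\delta}c_iD_h$. Summing over these pairs gives $\Pi(1-F)\le e^{4\delta}(1-\Pi)F$. Adding $\Pi F$ to both sides shows $\Pi\le e^{4\delta}F$. ∎

We also need a bound in the opposite direction.

**Lemma 6 (Every head keeps a share).** *Under KV-sharing, for all $n\ge n_0$ and $h\in\mathcal A$,*

$$c_h\ge\frac{\bar cD_h}{e^{4\delta}+43\bar cD_h}.$$

*Proof.* Write $\gamma=svk\le1$, and note that $\operatorname{sech}^2x\le(\tanh x)/x\le1$. By (4), one step multiplies $\max(q_h,o_h)$ by at most $1+\gamma$. It multiplies $\min(q_h,o_h)$ by at least

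$$1+\gamma\operatorname{sech}^2x_h\ge(1+\gamma)(1-\gamma\tanh^2x_h).$$

Now $\gamma\tanh^2x_h\le kx_h\Delta o_h$, and $k,x_h$ increase. The sum of these terms over past steps is therefore at most the current value of $kx_ho_h$. With $\rho_n=\rho\prod_{i=n_0}^{n-1}(1+\gamma_i)$, we obtain

$$e^{-\delta}\rho_n\omega_h(1-kx_ho_h)_+\le q_h,\,o_h\le e^\delta\rho_n\omega_h.$$

Put $\Xi=vk\rho_n^2$. Since $c_h=vko_hq_h(\tanh x_h)/x_h$ and $(\tanh x)/x\ge1-x^2/3$,

$$e^{-2\delta}\Xi D_h\big(1-2kx_ho_h-x_h^2/3\big)\le c_h\le e^{2\delta}\Xi D_h.$$

Summing the upper bounds gives $\Xi\ge e^{-2\delta}\bar c$.

If $x_h\le1$, then $c_h\ge vo_hx_h/2$. Lemma 3 gives $kx_ho_h\le16c_h$ and $x_h^2\le2kx_ho_h\le32c_h$, so the bracket above is at least $1-43c_h$. If $x_h>1$, then $c_h\ge vo_h/2\ge x_h/32$, so $1-43c_h<0$. In both cases $c_h\ge e^{-4\delta}\bar cD_h(1-43c_h)$, which rearranges to the claim. ∎

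**Proof of Theorem 1.**

**Step 1: Convergence.** Before $n_0$, all $c_h$ are $O_G(\alpha^4)$, so the residual is positive. Afterwards it is positive by Lemma 4. The parameters are bounded and $\sum_ns_n<\infty$. Hence the trajectory has finite length and $r_n\to0$.

**Step 2: Allocation.** By Lemma 4, a passive head has $\sup_n|c_h^n|=O_G(\alpha^3)$. This improves to $O_G(\alpha^4)$ when it has no active coordinate, which is always so under KV-sharing. In that case $\bar c^{\,n}\le\beta+O_G(\alpha^4)$ and $\bar c^{\,\infty}=\beta+O_G(\alpha^4)$. Lemmas 5 and 6 give (1) and (2) on letting $\alpha\to0$ and then $\delta\to0$. The distributional claims follow from Lemma 1 and the independence of the initializations of different features.

**Step 3: Saturation.** Fix $X\ge1$ and let $\lambda=2\max_{h,i}\omega_h/\omega_i$. By (5), $x_h\ge q_h^2/2\ge\vartheta(x_h)o_h^2/4$. So as long as some head has $x_h\le X$, Lemma 5 gives

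$$\max_io_i\le K:=2\lambda\sqrt{X/\vartheta(X)}.$$

This bound does not depend on $\beta$, $\eta$ or $\alpha$. At the limit, however, $\beta-1\le\bar c\le2g^{3/2}\max_io_i^2$. For large $\beta$ there is therefore a first time $n_1>n_0$ at which all $x_h>X$. By regularity, all $o_h\le2K$ at that time.

Let $Z=\sum_{n\ge n_1}s_nv_n$. By (4), $Z\tanh X\le o_h^\infty\le Z+2K$ for every $h\in\mathcal A$. Hence $Z\to\infty$ as $\beta\to\infty$, and

$$\frac{c_h^\infty}{c_i^\infty}\ge\frac{Z\tanh^2X}{Z+2K}\qquad(h,i\in\mathcal A).$$

Letting $\alpha\to0$, then $\beta\to\infty$, and then $X\to\infty$ proves part 4. ∎

## Appendix B. Proof of Theorem 2

Expanding $R_A$ gives

$$\operatorname{Gain}(S)=c_{S0}(2w_0-c_{S0})-c_{S1}\big(2(b-w_1)+c_{S1}\big).\tag{8}$$

At convergence this is $c_{S0}(2t-c_{S0})-c_{S1}^2$.

**Step 1: Attaining the full gain.** With one shared projection, $h_0\ne h_1$ with probability $1-1/H$. On this event, $S=\{h_0\}$ has $c_{S0}^\infty=t+O_G(\alpha^3)$ and $c_{S1}^\infty=O_G(\alpha^3)$. Under KV-sharing, the same argument applies to $S=\mathcal A_0$ on the event $\mathcal A_0\ne\mathcal A_1$, with errors $O_G(\alpha^4)$.

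**Step 2: Bounds given the initialization.** Assume KV-sharing and write $\psi(x)=x(2-x)$, which increases on $[0,1]$. Uniformly in $n$, Lemmas 2 and 4 give $c_{hj}^n\ge-O_G(\alpha^4)$ and $0<\beta_j-w_j^n\le\beta_j+1$. So (8) is at most $t^2\psi(c_{S0}/t)+O_G(\alpha^4)$, and (1) gives

$$\overline\Gamma_m\le t^2\psi(F_m(D_0)).\tag{9}$$

For $m<g$ this is less than $t^2$, since all entries of $D_0$ are almost surely positive.

Conversely, let $S$ consist of the $m$ heads of $\mathcal A_0$ with the largest entries of $D_0$. Applying (2) to feature $0$ and (1) to features $0$ and $1$ gives

$$\underline\Gamma_m\ge t^2\psi\!\left(\frac{F_m(D_0)}{1+43tF_m(D_0)}\right)-b^2F_m(D_1)^2.\tag{10}$$

**Step 3: The largest Dirichlet entries.** Write $D_h=Z_h^2/\|Z\|^2$, with $Z$ standard Gaussian in $\mathbb R^g$. Let $W$ be the average of the $m$ largest $Z_h^2$, so that $F_m(D)=mW/\|Z\|^2$. For $0<\lambda<\frac12$, convexity gives

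$$\mathbb Ee^{\lambda W}\le\frac1m\sum_h\mathbb Ee^{\lambda Z_h^2}=\frac gm(1-2\lambda)^{-1/2}.\tag{11}$$

Taking $\lambda=\frac14$ yields $\mathbb EW\le4\log(\sqrt2g/m)$. Since $D$ is independent of $\|Z\|$, we have $\mathbb EF_m(D)=(m/g)\mathbb EW$. With (9) and $\psi(x)\le2x$, this proves the expectation bound.

Now suppose $\ell=\log(g/m)\to\infty$. Markov's inequality in (11), with $\lambda$ close to $\frac12$, gives $W\le(2+o_{\mathbb P}(1))\ell$. For fixed $\varepsilon\in(0,1)$, the number of $h$ with $Z_h^2>(2-\varepsilon)\ell$ is binomial with mean $me^{(\varepsilon/2-o(1))\ell}$. By Chebyshev's inequality it exceeds $m$ with probability tending to one. Since $\|Z\|^2/g\to1$ in probability,

$$F_m(D)=(2+o_{\mathbb P}(1))\frac mg\log\frac gm,$$

which tends to zero in probability. Substituting this for both $D_0$ and $D_1$ in (9) and (10) proves part 3. ∎

## Appendix C. Proof of Theorem 3

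We use two standard results.

- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most two in independent standard Gaussians satisfies $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$.
- **Concentration on $SO(g)$** (Vershynin, 2018, Theorem 5.2.7). If $f$ is $\ell$-Lipschitz for the Frobenius norm and $U$ is Haar distributed, then $\Pr(|f(U)-\mathbb Ef(U)|\ge y)\le2\exp(-c_0gy^2/\ell^2)$, for a universal $c_0>0$.

**Step 1: Training preserves a symmetry between heads.** For $U\in SO(g)$, replace $Q_h$ by $\sum_iU_{hi}Q_i$ and $O_h$ by $\sum_iU_{hi}O_i$, leaving $\phi$ fixed. Write $A_h=\mathcal B(O_h,Q_h)$, where the bilinear map $\mathcal B$ depends only on $\phi$. It is the same for all heads because $K$ and $V$ are shared. Since $U^\top U=I$, the sum $\sum_hA_h$ is unchanged.

This transformation is a linear isometry of parameter space that preserves every minibatch loss. It therefore commutes with the training updates. It also preserves the law of the initialization, and hence the law of the trained parameters.

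We may thus condition on the trained parameters and apply an independent Haar matrix $U$, with rows $u_h$. The seminorm is unchanged, and the importances become

$$I_h=N(u_h),\qquad N(u)=\Big\|\sum_{i,i'}u_iu_{i'}\mathcal B(O_i,Q_{i'})\Big\|=\Big(\sum_l(u^\top M_lu)^2\Big)^{1/2}.$$

Here the $M_l$ are finitely many symmetric matrices. They are obtained by expanding in an orthonormal basis of the span of the $\mathcal B(O_i,Q_{i'})$, modulo null vectors. If all $M_l$ vanish, there is nothing to prove.

**Step 2: Moments.** Let $Z$ be standard Gaussian in $\mathbb R^g$ and put

$$\sigma^2=\mathbb EN(Z)^2=\sum_l\big((\operatorname{tr}M_l)^2+2\|M_l\|_F^2\big).$$

Hypercontractivity and Minkowski's inequality give $\|N(Z)\|_{L^p}\le(p-1)\sigma$. Hölder's inequality $\mathbb EN^2\le(\mathbb EN)^{2/3}(\mathbb EN^4)^{1/3}$ then gives $\mathbb EN(Z)\ge\sigma/9$. We have $N(Z)=\|Z\|^2N(Z/\|Z\|)$, with independent factors, so

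$$\mathbb EI_h\ge\frac\sigma{9g},\qquad\|I_h\|_{L^p}\le\frac{p\sigma}g.$$

Taking $p=2+\log(g/m)$,

$$\mathbb E\max_{|S|=m}\sum_{h\in S}I_h\le m^{1-1/p}\Big(\sum_h\mathbb EI_h^p\Big)^{1/p}\le ep\sigma\frac mg.$$

**Step 3: The total importance concentrates.** Let $\varrho(u)^2=\sum_l\|M_lu\|^2$. Then

$$|N(u)-N(u')|\le\|u-u'\|\big(\varrho(u)+\varrho(u')\big).$$

Every orthonormal basis satisfies $\sum_h\varrho(u_h)^2=\sum_l\|M_l\|_F^2\le\sigma^2/2$. By Cauchy–Schwarz, $\sum_hI_h$ is a $\sqrt2\sigma$-Lipschitz function of $U$. Its mean is at least $\sigma/9$. It is therefore at least $\sigma/18$ except with probability $2e^{-c_1g}$, for a universal $c_1>0$.

The ratio in the theorem never exceeds one. Its expectation is thus at most $18ep\,m/g+2e^{-c_1g}$, which proves the first bound.

**Step 4: No head is negligible.** We may assume $\varepsilon\le\frac12$. Let $N_*=N(u_*)$ be the maximum of $N$ on the unit sphere, and define the quadratic form

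$$f(u)=N_*^{-2}\sum_l(u_*^\top M_lu_*)(u^\top M_lu).$$

Then $|f(u)|\le N(u)/N_*\le\|u\|^2$ and $f(u_*)=1$. So $u_*$ is an eigenvector of $f$ with eigenvalue one. In an orthonormal basis starting with $u_*$, write $Z=(Z_1,Z')$. Then $f(Z)=Z_1^2+y$, where $y$ depends only on $Z'$ and $|y|\le\|Z'\|^2$.

Given $Z'$, the event $|f(Z)|\le\varepsilon\|Z\|^2$ confines $Z_1^2$ to an interval of length

$$\frac{2\varepsilon(\|Z'\|^2-y)}{1-\varepsilon^2}\le\frac{16}3\varepsilon\|Z'\|^2.$$

An interval of length $\ell$ contains $Z_1^2$ with probability at most $\sqrt{2\ell/\pi}$. Averaging over $Z'$ gives $\Pr(I_h<\varepsilon N_*)\le2\sqrt{\varepsilon g}$. Since $\max_hI_h\le N_*$, a union bound over the $g$ heads proves the second bound. ∎
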